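\documentclass[prl,onecolumn]{revtex4-1}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\sP}{\mathsf P}
\newcommand{\dv}{\operatorname{div}}

\begin{document}

\title{Resolution into scaling solutions in unconfined Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Repulsive Mean Field Games without confinement have no ergodic state. For particular boundary conditions a scaling solution takes its place. We determine what happens for arbitrary boundary conditions. We consider quadratic games on $\R^d$ with positive noise and coupling $m^\theta$, $0<d\theta<2$, and classical solutions whose density is bounded on compact time intervals. Beyond the diffusive time scale, the rescaled density is close in $L^{1+\theta}$ to a (possibly empty) sum of widely separated scaling profiles, except on a number of dyadic time intervals that depends only on the accuracy, $d$ and $\theta$. For an infinite horizon the agents have an asymptotic velocity law, every law occurs, and the density resolves into one scaling solution for each atom of this law. In the integrable case $d=\theta=1$, with infinite horizon and a Lipschitz value function, the conserved charges of the game are exactly the moments of this law.
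\end{abstract}

\maketitle

A Mean Field Game \cite{LL} describes the Nash equilibrium of a continuum of identical agents, each of which feels the others only through their density $m$. In the model studied here, the state $X_t\in\R^d$ of an agent obeys $dX_t=a_t\,dt+\sigma\,dW_t$ with $\sigma>0$. The control $a_t$ is chosen to minimize the running cost $\frac12|a_t|^2+m(t,X_t)^\theta$, which penalizes crowded regions. The optimal control is $-\nabla u$, where the value function $u$ and the density solve
\begin{equation}\label{mfg}
\left\{
\begin{aligned}
&\partial_t m-\tfrac{\sigma^2}{2}\Delta m-\dv(m\nabla u)=0,\\
&-\partial_t u-\tfrac{\sigma^2}{2}\Delta u+\tfrac12|\nabla u|^2=m^\theta .
\end{aligned}
\right.
\end{equation}
One usually prescribes an initial density together with a terminal cost or a terminal density. We prescribe nothing. For $T\in(0,\infty]$, an \emph{equilibrium on $(0,T)$} will mean any classical solution of \eqref{mfg} on $(0,T)\times\R^d$ such that $m>0$, $\int m(t,x)\,dx=1$, and $m$ is bounded on $I\times\R^d$ for each compact $I\subset(0,T)$. No moment of $m$ and no growth bound on $u$ is assumed.

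On a compact state space, long repulsive games stay near an ergodic state which does not depend on the boundary conditions \cite{CLLP}. On $\R^d$ the population keeps spreading, and there is no such state. For $d=\theta=1$, a localized initial density and an almost flat terminal cost, Bonnemain, Gobron and Ullmo \cite{BGU} found numerically that $m$ becomes an inverted parabola of width $t^{2/3}$. Neglecting the noise, they identified it with the monopole of an electrostatic problem in the hodograph plane. They proposed it as a substitute for the ergodic state, and pointed to the constants of motion as the link between boundary conditions and multipoles. They later constructed these constants for positive noise \cite{BGUlax}.

For general $d$ and $\theta$, the scaling solution of mass $a$ of the noiseless system is
\begin{equation}\label{profile}
M_a(t,x)=t^{-d\alpha}B_a(x/t^\alpha),\qquad
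B_a(y)=\Big(c_a-\tfrac{\alpha(1-\alpha)}2|y|^2\Big)_+^{1/\theta},\qquad
\alpha=\frac2{2+d\theta},
\end{equation}
with $c_a$ fixed by $\int B_a=a$. For $d=1$ it appears in the work of Cardaliaguet, Munoz and Porretta \cite{CMP}. The closest rigorous result we know is due to Munoz \cite{Munoz}. For $\sigma=0$, $d=1$ and all $\theta>0$, he proves convergence to \eqref{profile} in every $L^p$ norm as $T\to\infty$ and then $t\to\infty$. The initial density is supported on an interval with $m_0^\theta$ strictly concave there, and the terminal condition is either a cost proportional to $Tm^\theta$ or a compactly supported density.

A single scaling solution cannot be independent of the boundary conditions in the way the ergodic state is. Distant groups in the initial density expand separately before they merge, and a terminal cost can split the population at any scale. The goal of this paper is to show that \emph{sums} of scaling solutions do have this independence. We assume throughout that
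\[
0<d\theta<2,\qquad\text{that is,}\qquad \kappa:=2\alpha-1\in(0,1).
\]
This is the range in which the length $t^\alpha$ eventually exceeds the diffusive length $\sigma\sqrt t$. It does so after the time $t_\sigma=\sigma^{2/\kappa}$.

Let $\widehat m_t(y)=t^{d\alpha}m(t,t^\alpha y)$. We write $\|\cdot\|$ for the norm of $L^{1+\theta}(\R^d)$, so that $\|m(t)\|^{1+\theta}$ is the mean congestion cost. A time $t$ is \emph{$\varepsilon$-resolved} if there are $k\ge0$, masses $a_1,\dots,a_k>0$ with $\sum a_j\le1$, and points $y_j$ at mutual distances at least $1/\varepsilon$, such that
\[
\Big\|\widehat m_t-\sum_{j\le k}B_{a_j}(\cdot-y_j)\Big\|\le\varepsilon .
\]
The missing mass $1-\sum a_j$ belongs to agents that are dilute on the scale $t^\alpha$.

\begin{theorem}\label{thm1}
Let $0<d\theta<2$ and $\varepsilon>0$. There is $N=N(\varepsilon,d,\theta)$ with the following property. For every $\sigma>0$, every $T\in(0,\infty]$ and every equilibrium on $(0,T)$, the times $t\in[t_\sigma,T/2]$ that are not $\varepsilon$-resolved can be covered by $N$ intervals of the form $[s,2s]$. If $T<\infty$, the same holds for the reversed density $m(T-t,\cdot)$.
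\end{theorem}

This is a turnpike property in the variable $\log t$, with a bound that is uniform over all boundary data. For an infinite horizon the exceptional times come to an end, and the terms of the sum can be identified. Below, $X_t$ is the optimally controlled state, whose law is $m(t)$.

\begin{theorem}\label{thm2}
Let $0<d\theta<2$ and $\sigma>0$.

(a) For every equilibrium on $(0,\infty)$ there is a random vector $V$ such that, almost surely, $X_t=tV+O(t^\alpha)$ as $t\to\infty$. We call the law $\nu$ of $V$ the velocity law.

(b) Let $v_1,v_2,\dots$ be the atoms of $\nu$, if any, and $a_j=\nu(\{v_j\})$. Then
\[
\lim_{k\to\infty}\limsup_{t\to\infty}\Big\|\widehat m_t-\sum_{j\le k}B_{a_j}(\cdot-t^{1-\alpha}v_j)\Big\|=0,
\qquad
\lim_{t\to\infty}t^{2-2\alpha}\!\int m^{1+\theta}dx=\|B_1\|^{1+\theta}\sum_j a_j^{1+\alpha\theta}.
\]

(c) For any probability measures $m_0$ and $\nu$ on $\R^d$, there is an equilibrium on $(0,\infty)$ with velocity law $\nu$ such that $m(t)\to m_0$ narrowly as $t\to0$.
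\end{theorem}

In the model of \cite{BGU}, the law $\nu$ can be read from the state of the game at any single time. With $b=-\partial_xu$, define
\begin{equation}\label{charges}
\rho_0=m,\qquad \rho_{n+1}=(b-\sigma^2\partial_x)\rho_n-\sum_{i+j=n-1}\rho_i\rho_j,\qquad Q_n=\int_\R\rho_n\,dx .
\end{equation}
Up to normalization these are the charges of \cite{BGUlax}. In particular $Q_1=\int mb$ is the momentum, and $Q_2=\int(mb^2-\sigma^2b\,\partial_xm-m^2)$ is twice the energy.

\begin{theorem}\label{thm3}
Let $d=\theta=1$ and $\sigma>0$, and consider an equilibrium on $(0,\infty)$. The function $u(t,\cdot)$ is Lipschitz for some $t>0$ if and only if $\nu$ has compact support. In that case the integrals \eqref{charges} converge absolutely, and
\[
Q_n=\int v^n\,\nu(dv)\qquad\text{for all }n\ge0\text{ and }t>0 .
\]
In particular, such an equilibrium approaches a single inverted parabola of mass one, up to translations, if and only if $Q_2=Q_1^2$.
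\end{theorem}

Thus, for large $|k|$, the series $\sum Q_nk^{-n-1}$ is the multipole expansion of the field $\int\nu(dv)/(k-v)$, and every point charge of $\nu$ produces one parabola. This is an exact counterpart, at positive noise, of the electrostatic picture of \cite{BGU}.

Theorem \ref{thm2} is modelled on celestial mechanics. Marchal and Saari \cite{MS} proved the expansion $x(t)=tv+O(t^{2/3})$ for $N$-body motions of at most linear growth, and Maderna and Venturelli \cite{MV} constructed hyperbolic motions with prescribed $v$. We also borrow Sundman's inequality from that subject. Our first estimate uses time dependent translations, as in \cite{PS,GM}. Our second averages over perturbed paths, in the spirit of \cite{CS}. The weak noise limit is a $\Gamma$-convergence argument of the type found in \cite{Leonard}. Clusters are extracted by concentration-compactness \cite{Lions}, and the counting of exceptional scales is inspired by \cite{CN}. The step that ties these tools together is the following. Every agent stays within a distance of order $t^\alpha$ of a straight line. Each pair of agents therefore has one merging scale and one splitting scale, and away from these scales the clusters are rigid.

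\paragraph*{Path representation}

We put $p=m^\theta$, $b=-\nabla u$, $r=1+\theta+2/d$ and $q=r/\theta$. The centred Gaussian density with covariance $w\,\mathrm{Id}$ is $g_w$. Constants $C$ depend only on $d$, $\theta$ and their indices, unless we say otherwise. Equilibria are mapped to equilibria by the Galilean changes of frame $x\to x-x_0-tv$, and by the scaling
\begin{equation}\label{scaling}
m\to\lambda^{d\alpha}m(\lambda t,\lambda^\alpha x),\qquad u\to\lambda^{-\kappa}u(\lambda t,\lambda^\alpha x),\qquad \sigma^2\to\lambda^{-\kappa}\sigma^2,\qquad T\to T/\lambda .
\end{equation}

The Cole--Hopf variables $\Phi=e^{-u/\sigma^2}$ and $\Gamma=m/\Phi$ (see \cite{USG}) satisfy
\[
\partial_t\Phi+\tfrac{\sigma^2}2\Delta\Phi=\sigma^{-2}p\,\Phi,\qquad
-\partial_t\Gamma+\tfrac{\sigma^2}2\Delta\Gamma=\sigma^{-2}p\,\Gamma .
\]
Exchanging $\Phi$ and $\Gamma$ shows that, for finite $T$, $m(T-t,\cdot)$ is also the density of an equilibrium. So the last assertion of Theorem \ref{thm1} follows from the first.

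A nonnegative solution of a heat equation with bounded potential on a strip is the integral of its initial values against the fundamental solution \cite{Aronson}. Hence, for $0<s<t<T$,
\begin{equation}\label{rep}
\Phi(s,x)=\int G_{s,t}(x,y)\Phi(t,y)\,dy,\qquad \Gamma(t,y)=\int\Gamma(s,x)G_{s,t}(x,y)\,dx,
\end{equation}
where, by the Feynman--Kac formula,
\[
G_{s,t}(x,y)=g_{\sigma^2(t-s)}(y-x)\,e^{-c_{s,t}(x,y)/\sigma^2},\qquad
c_{s,t}(x,y)=-\sigma^2\log\E\, e^{-\sigma^{-2}\int_s^tp(\tau,\beta_\tau)d\tau}\ge0 .
\]
Here $\beta$ is the Brownian bridge of noise $\sigma$ from $(s,x)$ to $(t,y)$. Its variance is $w(\tau)=\sigma^2(\tau-s)(t-\tau)/(t-s)$.

By \eqref{rep} there is a continuous Markov process $(X_t)_{0<t<T}$ with marginals $m(t)$ and transition densities $G_{s,t}(x,y)\Phi(t,y)/\Phi(s,x)$. By Girsanov's theorem it solves $dX=b\,dt+\sigma\,dW$. Given the path outside $(s,t)$, its law on $[s,t]$ has density
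\begin{equation}\label{gibbs}
\exp\Big[\sigma^{-2}\Big(c_{s,t}(X_s,X_t)-\int_s^tp(\tau,X_\tau)\,d\tau\Big)\Big]
\end{equation}
with respect to the Brownian bridge. A prime on a random variable will denote an independent copy.

\begin{lemma}\label{lem:drift}
If $0<s<s+\ell<T$ and $p\le P$ on $[s,s+\ell]\times\R^d$, then
\[
\big|b(s,x)-\ell^{-1}\E[X_{s+\ell}-x\mid X_s=x]\big|\le2\sigma^{-1}P\sqrt{d\ell}\;e^{P\ell/\sigma^2}.
\]
Moreover $|b|/(1+|x|)$ is bounded on $I\times\R^d$ for each compact $I\subset(0,T)$.
\end{lemma}

\begin{proof}
Let $t=s+\ell$ and $Z=e^{-c/\sigma^2}\in[e^{-P\ell/\sigma^2},1]$. Duhamel's formula reads
\[
Z_{s,t}(x,y)=1-\sigma^{-2}\int_s^t\!\!\int g_{w(\tau)}(z-\E\beta_\tau)\,p(\tau,z)Z_{\tau,t}(z,y)\,dz\,d\tau .
\]
Differentiating the Gaussian gives $|\nabla_xZ_{s,t}|\le2\sigma^{-3}P\sqrt{d\ell}$. Fix $s_0\in(0,s)$. For small $\delta$ and large $A$,
\[
g_{\sigma^2(t-s)}(y-x)e^{\delta|y-x|^2}\le Ae^{A|x|^2}g_{\sigma^2(t-s_0)}(y),
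\]
and the last Gaussian is integrable against $\Phi(t,\cdot)$ by \eqref{rep}. We may therefore differentiate \eqref{rep} in $x$, which gives the first claim.

By \eqref{rep} we also have $\Phi(s,x)\ge A^{-1}e^{-A|x|^2}$. After enlarging $A$, we get $\E[e^{\delta|X_t-x|^2}\mid X_s=x]\le Ae^{A|x|^2}$, locally uniformly in $s\in(s_0,t)$. Jensen's inequality and the first claim now give the second.
\end{proof}

\paragraph*{Universal bounds}

The next two lemmas are the reason why the boundary conditions drop out of all our estimates.

\begin{lemma}\label{lem:univ}
Let $I$ be an interval of length $\ell$ in $(0,T)$, at distance at least $\ell$ from $0$ and $T$. Then, for all $h\in\R^d$,
\begin{equation}\label{univ}
\int_I\!\int\Big(m|\nabla b|^2+\big|\nabla m^{\frac{1+\theta}2}\big|^2+m^r\Big)\le\frac C\ell,\qquad
\int_I\!\int m\,|b(t,x+h)-b(t,x)|^2\le\frac{C|h|^2}\ell .
\end{equation}
There is $\omega=\omega(d,\theta)>0$ such that, if $T\ge4$, the function $F(t)=\|m(t)\|^{1+\theta}$ satisfies
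\begin{equation}\label{holder}
|F(t)-F(1)|\le C\big((t-1)^\omega+\sigma^2\big),\qquad1\le t\le2 .
\end{equation}
\end{lemma}

\begin{proof}
Take $\zeta\in C_c^1(0,T)$ and write $f^\pm(t,x)=f(t,x\pm\zeta(t)h)$. Put $\Psi=u^++u^--2u$ and $\xi_\pm=b^\pm-b\mp\dot\zeta h$. Then $\nabla\Psi=-(\xi_++\xi_-)$, and the equation for $u$ gives
\[
\big(\partial_t+b\cdot\nabla+\tfrac{\sigma^2}2\Delta\big)\Psi=\tfrac12|\xi_+|^2+\tfrac12|\xi_-|^2-\dot\zeta^2|h|^2-(p^++p^--2p).
\]
Apply It\^o's formula over a compact interval containing the support of $\zeta$. With $D=\frac12\int(|\xi_+|^2+|\xi_-|^2)(t,X_t)\,dt$ we obtain
\[
D+\mathcal M=|h|^2\int\dot\zeta^2dt+\int(p^++p^--2p)(t,X_t)\,dt,
\]
where $\mathcal M$ is the final value of a local martingale with $\langle\mathcal M\rangle\le4\sigma^2D$. The right side is bounded. The inequality $\E e^{-\lambda\mathcal M-\lambda^2\langle\mathcal M\rangle/2}\le1$ with $\lambda=1/(4\sigma^2)$ then shows that $\E e^{\lambda D/2}<\infty$. Hence $\E\mathcal M=0$, and
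\begin{equation}\label{identity}
\frac12\iint m\big(|\xi_+|^2+|\xi_-|^2\big)+\iint(p^+-p)(m^+-m)=|h|^2\int\dot\zeta^2dt .
\end{equation}
Both integrands on the left are nonnegative. Choose $\zeta=1$ on $I$ with $\int\dot\zeta^2\le C/\ell$. This gives the second bound in \eqref{univ}. Letting $h\to0$, Fatou's lemma gives $\int_I\int(m|\nabla b|^2+\nabla m\cdot\nabla p)\le C/\ell$. The Gagliardo--Nirenberg inequality $\int m^r\le C(\int m)^{2/d}\int|\nabla m^{(1+\theta)/2}|^2$ completes the first bound.

The equation for $m$ gives
\[
\partial_tm^{1+\theta}=\tfrac{\sigma^2}2\Delta m^{1+\theta}-\dv(b\,m^{1+\theta})-\theta m^{1+\theta}\dv b-(1+\theta)\tfrac{\sigma^2}2\nabla m\cdot\nabla p .
\]
Integrate over $[1,t]\times\R^d$ against a cutoff $\chi(x/R)$ and let $R\to\infty$. The first two terms disappear because $b$ grows at most linearly. The last is $O(\sigma^2)$. The third is at most $C(\int_1^t\int m^{1+2\theta})^{1/2}$ by \eqref{univ}. Since $1+2\theta<r$, interpolation between $L^1$ and $L^r$ gives \eqref{holder}.
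\end{proof}

For an $H^1$ path $\gamma$ on $[s,t]$, let
\[
\mathcal A(\gamma)=\frac12\int_s^t|\dot\gamma|^2d\tau-\frac{|\gamma(t)-\gamma(s)|^2}{2(t-s)},\qquad
H(\tau)=\min(\tau-s,t-\tau)^\alpha .
\]

\begin{lemma}\label{lem:cost}
For $0<s<t<T$, $\delta\in(0,1]$ and any $H^1$ path $\gamma$ from $x$ to $y$,
\begin{equation}\label{upper}
c_{s,t}(x,y)\le\mathcal A(\gamma)+C\delta^2(t-s)^\kappa+\int_s^t\big(p(\tau)*g_{\delta^2H(\tau)^2+w(\tau)}\big)(\gamma(\tau))\,d\tau .
\end{equation}
For $\eta\le(t-s)/2$, the times within $\eta$ of $s$ or $t$ contribute at most $C_\delta\eta^\kappa$ to the integral. Consequently
\begin{equation}\label{cost}
0\le c_{s,t}\le C(t-s)^\kappa,\qquad
m(t,x)\le C(\sigma^2\ell)^{-d/2}e^{C\ell^\kappa/\sigma^2}\quad\text{for }0<\ell<\min(t,T-t).
\end{equation}
\end{lemma}

\begin{proof}
For $\varphi\in H_0^1(s,t)$, the Cameron--Martin formula and Jensen's inequality give
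\[
c_{s,t}(x,y)\le\frac12\int|\dot\varphi|^2+\E\int p(\tau,\beta_\tau+\varphi(\tau))\,d\tau .
\]
Take $\varphi=\gamma-\E\beta+\delta Hz$ and average over a standard Gaussian vector $z$. Since $\alpha>1/2$, we have $\int\dot H^2=C(t-s)^\kappa$, and \eqref{upper} follows.

Consider a layer $[s+\ell,s+2\ell]$ or $[t-2\ell,t-\ell]$ with $\ell\le(t-s)/4$. By \eqref{univ}, $\iint p^q\le C/\ell$ on this layer. By H\"older's inequality its contribution is at most
\[
C\ell^{-1/q}\,\ell^{1-1/q}(\delta\ell^\alpha)^{-d/q}=C_\delta\ell^\kappa,
\]
because $(2+d\alpha)/q=2-2\alpha$. Summing over dyadic $\ell$ proves the second assertion. A straight $\gamma$ and $\delta=1$ give the bound on $c_{s,t}$. The bound on $m$ then follows from \eqref{gibbs} on $[t-\ell,t+\ell]$.
\end{proof}

\paragraph*{Straight lines and labels}

For a random variable $Y$ we write $Y=O^*(\ell)$ if $\E(|Y|-C\ell^\alpha)_+\le C\sigma\sqrt\ell$.

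\begin{lemma}\label{lem:lines}
The limit $X_0=\lim_{t\to0}X_t$ exists almost surely. If $T=\infty$, so does $V=\lim_{t\to\infty}X_t/t$. If $T<\infty$, put $V=4(X_{T/2}-X_{T/4})/T$. Then
\begin{equation}\label{lines}
\sup_{0<\tau\le t}|X_\tau-X_0-\tau V|=O^*(t)\qquad\text{for }t\le T/2,
\end{equation}
and this also holds conditionally on $X_0$. Moreover, for $0<s<t<T$,
\begin{equation}\label{cross}
\Prob\big((X_s-X_s')\cdot(X_t-X_t')\le-C(t-s)^{2\alpha}\big)\le e^{-(t-s)^\kappa/\sigma^2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $Y_{s,t}$ be the largest distance between $X$ and its chord on $[s,t]$, and let $\ell=t-s$. By \eqref{gibbs}, \eqref{cost} and the tail bound for the Brownian bridge, the conditional probability of $Y_{s,t}>y$ given the path outside $(s,t)$ is at most
\[
2d\exp\big[\sigma^{-2}\big(C\ell^\kappa-2y^2/(d\ell)\big)\big].
\]
As $1+\kappa=2\alpha$, we get $Y_{s,t}=O^*(\ell)$, conditionally on that outside path.

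Let $t_k=2^k$, $k\in\mathbb Z$, if $T=\infty$, and $t_k=2^{k-1}T$, $k\le0$, otherwise. Write the chord on $[t_{k-1},t_k]$ as $\tau\mapsto x_k+\tau V_k$, and put $Y_k=Y_{t_{k-1},t_{k+1}}$. Consecutive chords meet at time $t_k$, so
\[
|x_{k+1}-x_k|=t_k|V_{k+1}-V_k|\le3Y_k .
\]
Hence $x_k$ converges almost surely as $k\to-\infty$, and we call its limit $X_0$. If $T=\infty$, then $V_k$ converges as $k\to\infty$ because $\alpha<1$, and we call its limit $V$. If $T<\infty$, then $V=V_0$. For $\tau\in[t_{k-1},t_k]$,
\[
|X_\tau-X_0-\tau V|\le Y_{t_{k-1},t_k}+3\sum_{j<k}Y_j+3\sum_{j\ge k}\frac{t_k}{t_j}Y_j=O^*(t_k).
\]
Summing over the $k$ with $t_{k-1}<t$ gives \eqref{lines}, which implies $X_t\to X_0$. When $T=\infty$, the convergence of $\sum_{k\ge0}2^{k(1/2-\alpha)}$ and \eqref{lines} give $X_t=tV+O(t^\alpha)$ almost surely.

Finally, the pair $(X_s,X_t)$ has density $\Gamma(s,x)G_{s,t}(x,y)\Phi(t,y)$. Therefore the ratio
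\[
\frac{G_{s,t}(X_s,X_t')\,G_{s,t}(X_s',X_t)}{G_{s,t}(X_s,X_t)\,G_{s,t}(X_s',X_t')}
\]
has mean one. By \eqref{cost} it is at least $\exp[-\sigma^{-2}((X_s-X_s')\cdot(X_t-X_t')/\ell+C\ell^\kappa)]$. Markov's inequality gives \eqref{cross}.
\end{proof}

This proves Theorem \ref{thm2}(a). We call $\Lambda=(X_0,V)\in\R^{2d}$ the \emph{label} of the agent. Galilean changes of frame translate the label, and the scaling \eqref{scaling} turns it into $(\lambda^{-\alpha}X_0,\lambda^{1-\alpha}V)$.

In the next two sections we consider sequences of equilibria with $\sigma_n\to0$ and $T_n\to\infty$, where $T_n=\infty$ is allowed. We record three facts, valid for each compact interval $I\subset(0,\infty)$ and large $n$. First, by \eqref{lines},
\begin{equation}\label{tube}
\sup_{t\in I}|X_t-X_0-tV|\le C_I\quad\text{with probability }1-o(1).
\end{equation}
Second, a line with a large label spends little time in a bounded set:
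\begin{equation}\label{transit}
\big|\{t\in I:|x+tv|\le A\}\big|\le C_{I,A}/|(x,v)| .
\end{equation}
Third, if $\chi_\delta$ is a standard mollifier in space, then uniformly in $n$, as $\delta\to0$,
\begin{equation}\label{moll}
m_n*\chi_\delta-m_n\to0\ \text{ in }L^{1+\theta}(I\times\R^d),\qquad
(m_n*\chi_\delta)^\theta-p_n\to0\ \text{ in }L^{1+1/\theta}(I\times\R^d).
\end{equation}
Indeed, \eqref{univ} controls the spatial translates of $m_n^{(1+\theta)/2}$ in $L^2$, and the Mazur maps $f\mapsto f^{i/j}$ from $L^i$ to $L^j$ are uniformly continuous on bounded sets.

\paragraph*{Rigidity of an isolated cluster}

Fix $a\in(0,1]$. A sequence of equilibria is \emph{admissible} if $\sigma_n\to0$, $T_n\to\infty$, and the law of $\Lambda_n$ converges vaguely to $a\delta_0$. Let $E_n=\{|\Lambda_n|\le1\}$. Let $m_n^0(t)\le m_n(t)$ be the density of the measure $\Prob(X_t\in\cdot\,,E_n)$.

\begin{proposition}\label{prop:one}
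For an admissible sequence, $m_n^0(1)\to B_a$ narrowly, and $\int_I\int m_n^0\,p_n\to\int_I\int M_a^{1+\theta}$ for every compact interval $I\subset(0,\infty)$.
\end{proposition}

\begin{proof}
\emph{Step 1: compactness.} Let $\sP_n$ be the law of the path restricted to $E_n$, viewed as a measure on $C((0,\infty);\R^d)$ with the locally uniform topology. (Paths are kept constant after time $T_n/2$.)

Fix $\tau\in I$ and apply \eqref{lines} with the time origin moved to $\tau$. Taking $t=1$ and using \eqref{tube}, the corresponding velocity is at most $C_I$ on $E_n$, outside an event of probability $o(1)$. Taking $t=\delta<1$, the oscillation of $X$ on $[\tau,\tau+\delta]$ is then at most $C_I\delta^\alpha$ on $E_n$, outside such an event. Using this on a finite grid of mesh $\delta$, we see that $(\sP_n)$ is tight. Along a subsequence, $\sP_n\to\sP$. The limit has mass $a$, and by \eqref{lines}
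\begin{equation}\label{cone}
|\gamma(t)|\le Ct^\alpha\quad\text{for all }t>0,\text{ for $\sP$-almost every }\gamma .
\end{equation}
Let $m(t)$ denote the marginals of $\sP$, so that $m_n^0(t)\to m(t)$ narrowly.

For every $R$ we have $\Prob(1<|\Lambda_n|\le R)\to0$. So \eqref{tube} and \eqref{transit} give $m_n-m_n^0\to0$ in $L^1_{\rm loc}((0,\infty)\times\R^d)$. Thus $m_n*\chi_\delta\to m*\chi_\delta$ in $L^1_{\rm loc}$, and \eqref{moll} shows that $m$ is a function and $m_n\to m$ in $L^1_{\rm loc}$. Tightness and the $L^r$ bound \eqref{univ} now give, on $I\times\R^d$,
\begin{equation}\label{conv}
m_n^0\to m\ \text{ in }L^{1+\theta},\qquad p_n\rightharpoonup p:=m^\theta\ \text{ in }L^q\text{ and in }L^{1+1/\theta}.
\end{equation}
It remains to prove that $m(t)=M_a(t)$ for all $t$.

Let $\mathcal C$ be the set of all limits $\sP$ of admissible sequences. By \eqref{scaling}, $\mathcal C$ is invariant under the maps $\gamma\mapsto\lambda^{-\alpha}\gamma(\lambda\,\cdot)$. It is also sequentially compact. Indeed, given $\sP^k\in\mathcal C$, choose for each $k$ a sufficiently late term of a sequence defining $\sP^k$. These terms form an admissible sequence, and the tightness just proved applies to it.

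\emph{Step 2: minimality.} Fix $0<s<t$ and write $c_n$ for the cost $c_{s,t}$ of the $n$th equilibrium. For a finite partition $\Pi$ of $[s,t]$, let $\mathcal A^\Pi(\gamma)$ be the value of $\mathcal A$ on the polygonal interpolant of $\gamma$. Under the Brownian bridge, $2\mathcal A^\Pi/\sigma_n^2$ has a fixed chi-square law. So for $0<\lambda<1$, \eqref{gibbs} shows that
\[
\exp\Big[\sigma_n^{-2}\Big(\lambda\mathcal A^\Pi(X)+\int_s^tp_n(\tau,X_\tau)\,d\tau-c_n(X_s,X_t)\Big)\Big]
\]
has conditional mean $C_{\lambda,\Pi}$ given the path outside $(s,t)$. For large $n$ the event $E_n$ depends only on that part of the path. Jensen's inequality gives
\[
\lambda\int\mathcal A^\Pi d\sP_n+\int_s^t\!\!\int p_nm_n^0\le\int c_n(\gamma(s),\gamma(t))\,d\sP_n+\sigma_n^2\log C_{\lambda,\Pi}.
\]
Let $\bar c(x,y)$ be the upper limit of $c_n(\tilde x,\tilde y)$ as $n\to\infty$ and $(\tilde x,\tilde y)\to(x,y)$. The $c_n$ are uniformly bounded by \eqref{cost}. We let $n\to\infty$, using \eqref{conv}, Skorokhod's representation and Fatou's lemma. Then we refine $\Pi$ and let $\lambda\to1$. This yields
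\begin{equation}\label{liminf}
\int\mathcal A\,d\sP+\int_s^t\!\!\int pm\le\int\bar c(\gamma(s),\gamma(t))\,d\sP<\infty .
\end{equation}

Next, let $\gamma$ be any $H^1$ path. Apply \eqref{upper} to $\gamma$ plus affine functions tending to zero, which leave $\mathcal A$ unchanged. On $[s+\eta,t-\eta]\times\R^d$ the Gaussian kernels converge strongly in the dual of $L^q$. The remaining times contribute at most $C_\delta\eta^\kappa$. By \eqref{conv},
\[
\bar c(\gamma(s),\gamma(t))\le\mathcal A(\gamma)+C\delta^2(t-s)^\kappa+\int_s^t\big(p(\tau)*g_{\delta^2H(\tau)^2}\big)(\gamma(\tau))\,d\tau .
\]
Let $\widetilde\sP$ be a measure on $H^1$ paths with the same law of $(\gamma(s),\gamma(t))$ as $\sP$, and with marginals $\widetilde m\in L^{1+\theta}([s,t]\times\R^d)$. Integrate the last inequality against $\widetilde\sP$ and let $\delta\to0$. The right side of \eqref{liminf} is then at most $\int\mathcal A\,d\widetilde\sP+\iint p\,\widetilde m$. By convexity, $(1+\theta)p(\widetilde m-m)\le\widetilde m^{1+\theta}-m^{1+\theta}$. Hence, among such measures, $\sP$ minimizes
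\[
\int_s^t(K+U)\,d\tau,\qquad K(\tau)=\frac12\int|\dot\gamma(\tau)|^2d\sP,\qquad U(\tau)=\frac1{1+\theta}\int m(\tau,x)^{1+\theta}dx .
\]

\emph{Step 3: Sundman's inequality.} Compactly supported changes of the time variable show that $K-U$ is almost everywhere equal to a constant. The averages of $U$ over $[t,2t]$ tend to zero as $t\to\infty$, by \eqref{univ}. Since $K\ge0$, the constant is nonnegative, so $U\le K$.

The variations $\gamma\mapsto\gamma+\epsilon\,\xi(t,\gamma)$, with $\xi$ smooth and compactly supported, give
\begin{equation}\label{euler}
\iint\dot\gamma\cdot\frac{d}{dt}\xi(t,\gamma(t))\,d\sP\,dt=\frac\theta{1+\theta}\iint m^{1+\theta}\dv\xi\,dx\,dt .
\end{equation}
By \eqref{cone} we may take $\xi=\zeta(t)x$. The moment of inertia $J(t)=\int|\gamma(t)|^2d\sP$ therefore satisfies
\[
\ddot J=4K-2d\theta U\ge2(2-d\theta)K .
\]
So $J$ is convex, with $J(0+)=0$. It is positive almost everywhere because $m$ is a function, hence positive everywhere. Put $\phi=J^{1/(2\alpha)}$. Since $1-\frac1{2\alpha}=\frac{2-d\theta}4$, we find
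\begin{equation}\label{sundman}
\ddot\phi\ge\frac{2-d\theta}{2\alpha}\,\frac\phi J\Big(2K-\frac{\dot J^2}{4J}\Big)
=\frac{2-d\theta}{2\alpha}\,\frac\phi J\int\Big|\dot\gamma-\frac{\dot J}{2J}\gamma\Big|^2d\sP\ge0 .
\end{equation}

\emph{Step 4: identification.} Suppose first that $\phi$ is proportional to $t$. By \eqref{sundman}, $\dot\gamma=\alpha\gamma/t$. So $\gamma(t)=t^\alpha\gamma(1)$ and $m(t,x)=t^{-d\alpha}\mu(x/t^\alpha)$ for some density $\mu$ of mass $a$. Equation \eqref{euler} becomes
\[
\tfrac\theta{1+\theta}\nabla\mu^{1+\theta}=-\alpha(1-\alpha)\,y\,\mu .
\]
Apply the chain rule to $(\mu^{1+\theta}+\delta)^{\theta/(1+\theta)}$ and let $\delta\to0$. We get $\nabla\mu^\theta=-\alpha(1-\alpha)\,y\,\mathbf 1_{\{\mu>0\}}$, so $\mu$ is continuous. On each component of $\{\mu>0\}$, the function $\mu^\theta+\frac{\alpha(1-\alpha)}2|y|^2$ is a constant. The component is then open and relatively closed in the ball where $\frac{\alpha(1-\alpha)}2|y|^2$ is less than that constant, so it equals this ball. All such balls contain the origin. Hence there is only one component, and $\mu=B_a$. In particular the slope of $\phi$ is a number $\phi_a$ that depends only on $a$.

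In general $\phi$ is convex, and $0<\phi\le Ct$ by \eqref{cone}. It therefore has finite slopes at $0$ and at $\infty$. Rescaling $\sP$ replaces $\phi(t)$ by $\phi(\lambda t)/\lambda$. Let $\lambda\to0$ or $\lambda\to\infty$. By compactness of $\mathcal C$ and \eqref{cone}, we obtain elements of $\mathcal C$ whose functions $\phi$ are linear with these two slopes. Both slopes thus equal $\phi_a$. By convexity $\phi(t)=\phi_at$, and so $m=M_a$.
\end{proof}

\paragraph*{Superposition of clusters}

\begin{proposition}\label{prop:many}
Let $\sigma_n\to0$ and $T_n\to\infty$. Suppose there is a countable, possibly finite or empty, family of masses $a_j>0$ and points $\Lambda_n^j=(x_n^j,v_n^j)$ such that

(i) $|\Lambda_n^i-\Lambda_n^j|\to\infty$ for $i\ne j$, and the law of $\Lambda_n-\Lambda_n^j$ tends vaguely to $a_j\delta_0$;

(ii) $\Prob(|\Lambda_n-\Lambda_n'|\le R)\to\sum_ja_j^2$ for every $R\ge2$.

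\noindent Put $y_n^j=x_n^j+v_n^j$. Then $|y_n^i-y_n^j|\to\infty$ for $i\ne j$, and
\[
\|m_n(1)\|^{1+\theta}\to\sum_j\|B_{a_j}\|^{1+\theta},\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\Big\|m_n(1)-\sum_{j\le k}B_{a_j}(\cdot-y_n^j)\Big\|=0 .
\]
\end{proposition}

\begin{proof}
By (i), $\sum a_j\le1$. From $B_a(y)=a^\alpha B_1(a^{-\alpha\theta/2}y)$ we get
\begin{equation}\label{normB}
\|B_a\|^{1+\theta}=a^{1+\alpha\theta}\|B_1\|^{1+\theta},
\end{equation}
so the series converges. Let $m_n^j$ be the part of the density carried by the agents with $|\Lambda_n-\Lambda_n^j|\le1$. Fix $k$. For large $n$ these events are disjoint for $j\le k$, and we write $m_n=\sum_{j\le k}m_n^j+e_n^k$ with $e_n^k\ge0$.

We first show that the remainder pays no congestion cost. Let $s_n(t)$ be the largest mass that $e_n^k(t)$ gives to a cube of the unit lattice. Then $s_n(t)^2$ is at most the probability that two independent agents both belong to the remainder and satisfy $|X_t-X_t'|\le\sqrt d$. By (ii), the pairs with $|\Lambda_n-\Lambda_n'|\le R$ contribute at most $\sum_{j>k}a_j^2+o(1)$. By \eqref{tube} and \eqref{transit}, the other pairs contribute at most $C/R+o(1)$ after integration over $[1,2]$. Hence
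\[
\limsup_n\int_1^2s_n^2\,dt\le\sum_{j>k}a_j^2 .
\]
For $\delta<1$, a sum over the unit cubes $S$ and H\"older's inequality give
\[
\int e_n^k\,(m_n*\chi_\delta)^\theta dx\le C_\delta\sum_S\Big(\int_Se_n^k\Big)\Big(\int_{3S}m_n\Big)^\theta\le C_\delta\,s_n^{\theta/(1+\theta)} .
\]
Together with \eqref{moll}, this proves $\lim_k\limsup_n\int_1^2\int e_n^k\,p_n=0$.

Proposition \ref{prop:one} applies to each $m_n^j$ in its own Galilean frame. For $0<\eta<1$ we conclude that
\[
\int_1^{1+\eta}\|m_n(t)\|^{1+\theta}dt\to\int_1^{1+\eta}t^{2\alpha-2}dt\;\sum_j\|B_{a_j}\|^{1+\theta}.
\]
Divide by $\eta$, use \eqref{holder}, and let $\eta\to0$. This gives the convergence of $\|m_n(1)\|^{1+\theta}$.

The functions $f_n^j=m_n^j(1,\cdot+y_n^j)$ are thus bounded in $L^{1+\theta}$. By Proposition \ref{prop:one} they converge weakly to $B_{a_j}$. They also satisfy
\[
\sum_{j\le k}\|f_n^j\|^{1+\theta}+\|e_n^k(1)\|^{1+\theta}\le\|m_n(1)\|^{1+\theta}.
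\]
Since $k$ is arbitrary, weak lower semicontinuity forces $\|f_n^j\|\to\|B_{a_j}\|$ for each $j$. By uniform convexity, $f_n^j\to B_{a_j}$ strongly. The same inequality gives $\limsup_n\|e_n^k(1)\|^{1+\theta}\le\sum_{j>k}\|B_{a_j}\|^{1+\theta}$. This proves the second limit.

Finally, suppose that $y_n^i-y_n^j$ is bounded along a subsequence. By (i), $z_n=v_n^i-v_n^j$ satisfies $|z_n|\to\infty$. By \eqref{tube}, with probability at least $a_ia_j-o(1)$ we have $X_t-X_t'=(t-1)z_n+O(1)$ on $[\frac12,2]$. This contradicts \eqref{cross} with $s=\frac12$ and $t=2$.
\end{proof}

\paragraph*{Merging and splitting times}

\begin{proof}[Proof of Theorem \ref{thm2}(b)]
Let $\lambda_n\to\infty$ and rescale by \eqref{scaling}. Then $m_n(1)=\widehat m_{\lambda_n}$, $\sigma_n\to0$, and $\Lambda_n=(\lambda_n^{-\alpha}X_0,\lambda_n^{1-\alpha}V)$. Condition (i) of Proposition \ref{prop:many} holds with $\Lambda_n^j=(0,\lambda_n^{1-\alpha}v_j)$. Condition (ii) holds because $\Prob(V=V')=\sum a_j^2$. The proposition and \eqref{normB} give both limits.
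\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
To two independent agents we attach a merging time and a splitting time,
\[
S_-=|X_0-X_0'|^{1/\alpha},\qquad S_+=|V-V'|^{-1/(1-\alpha)},
\]
with values in $[0,\infty]$. Both are divided by $\lambda$ under \eqref{scaling}. We claim that there is $R=R(\varepsilon,d,\theta)\ge2$ such that $t$ is $\varepsilon$-resolved whenever
\begin{equation}\label{quiet}
Rt_\sigma\le t\le T/R\qquad\text{and}\qquad\sum_\pm\Prob\big(t/R\le S_\pm\le Rt\big)\le1/R .
\end{equation}

Suppose not. Take a counterexample for each $R=n$, and rescale it so that $t=1$. Then $\sigma_n^2\le n^{-\kappa}$ and $T_n\ge n$. With probability at least $1-1/n$, neither $|X_0-X_0'|$ nor $|V-V'|$ lies in $[n^{\alpha-1},n^{1-\alpha}]$. Hence
\begin{equation}\label{gap}
\Prob\big(1/A\le|\Lambda_n-\Lambda_n'|\le A\big)\to0\qquad\text{for every }A>1 .
\end{equation}

Let $\pi_n^0$ be the law of $\Lambda_n$. We construct $\pi_n^j$ inductively, passing to subsequences as needed. If the largest mass that $\pi_n^{j-1}$ gives to a closed unit ball tends to zero, we stop. Otherwise we may assume that this mass has a positive limit, and that the translates of $\pi_n^{j-1}$ centred at maximizing balls converge vaguely. By \eqref{gap} the vague limit is a single atom. Its mass $a_j$ is at least the limit of the largest masses. Let $\Lambda_n^j$ be the position of this atom before translation. Let $\pi_n^j$ be $\pi_n^{j-1}$ with the unit ball around $\Lambda_n^j$ removed.

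The mass of $\pi_n^j$ within any fixed distance of $\Lambda_n^1,\dots,\Lambda_n^j$ tends to zero. So condition (i) of Proposition \ref{prop:many} holds along a diagonal subsequence, and $\sum a_j\le1$. For each $k$ and $A\ge2$, \eqref{gap} gives
\[
\sum_{j\le k}a_j^2-o(1)\le\Prob(|\Lambda_n-\Lambda_n'|\le A)\le\sum_{j\le k}a_j^2+a_{k+1}+o(1),
\]
where $a_{k+1}=0$ if the construction has stopped. So (ii) holds too. By the proposition, the time $1$ is $\varepsilon$-resolved for large $n$. This contradiction proves the claim.

It remains to count. The laws of $\log S_-$ and $\log S_+$ have total mass at most $2$ on $\R$. Among the times that violate the second condition in \eqref{quiet}, a family with mutual ratios larger than $R^2$ therefore has fewer than $2R$ members. Taking a maximal such family, we cover all these times by at most $2R$ intervals $[s/R^2,R^2s]$. The first condition in \eqref{quiet} excludes only $[t_\sigma,Rt_\sigma]$ and $[T/R,T/2]$. The theorem follows with $N\le CR\log R$.
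\end{proof}

The situation simulated in \cite{BGU} is the case of one cluster. Fix $\sigma$ and the initial law. Suppose that $m$ is bounded near $t=T$, and that $u$ extends continuously to a terminal cost of oscillation $O(T^\kappa)$. By \eqref{rep} and \eqref{cost}, the transition densities to time $T$ exceed the Gaussian ones by a factor at most $e^{O(T^\kappa)/\sigma^2}$. Hence $V=O(T^{\alpha-1})$ with probability tending to one. If $t\to\infty$ and $t/T\to0$, the rescaled label $(t^{-\alpha}X_0,t^{1-\alpha}V)$ tends to zero in probability. Proposition \ref{prop:many} then gives $\widehat m_t\to B_1$ in $L^{1+\theta}$.

\paragraph*{Prescribed velocity law}

\begin{proof}[Proof of Theorem \ref{thm2}(c)]
We first join two probability measures with finite supports $\{x_i\}$ and $\{y_j\}$ in a finite time $T$. Let $D(t)=\min(t,T-t)$ and fix $\vartheta\in(d\theta/2,1)$. Let $\mathcal B$ be the Banach space of continuous functions on $(0,T)\times\R^d$ with finite norm $\sup D^\vartheta|p|$.

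For $p\in\mathcal B$, form the kernels $G$ with the potential $p_+$. They are defined and positive up to the times $0$ and $T$, because $D^{-\vartheta}$ is integrable. By Sinkhorn's theorem \cite{Sinkhorn}, exactly one coupling of the two measures has the form $\pi_{ij}=f_i\,G_{0,T}(x_i,y_j)\,\tilde f_j$. It minimizes a strictly convex relative entropy, so it depends continuously on $G_{0,T}$. Set
\[
\Gamma=\sum_if_i\,G_{0,t}(x_i,\cdot),\qquad\Phi=\sum_jG_{t,T}(\cdot,y_j)\,\tilde f_j,\qquad m[p]=\Gamma\Phi .
\]
Then $m[p]$ is the marginal density of a mixture, with weights $\pi_{ij}$, of the weighted bridges \eqref{gibbs} on $[0,T]$.

For $p$ in a bounded set, $m[p]$ is dominated by a fixed multiple of a finite sum of Brownian bridge densities. So $D^\vartheta m[p]^\theta$ tends to zero, uniformly in $p$, as $D(t)\to0$ or $|x|\to\infty$. By interior parabolic estimates these functions are also locally equicontinuous. Hence $p\mapsto m[p]^\theta$ is a continuous compact map of $\mathcal B$ into itself.

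Suppose that $p=\lambda\,m[p]^\theta$ with $0<\lambda\le1$. Then $p$ is locally H\"older continuous, so we have an equilibrium for the coupling $\lambda m^\theta$. Identity \eqref{identity} still holds, and gives $\int_I\int p^q\le\lambda\int_I\int m^r\le C/\ell$. This is the only bound that Lemma \ref{lem:cost} uses. By \eqref{cost}, $p\le C_{\sigma,T}D^{-d\theta/2}$, uniformly in $\lambda$. Schaefer's theorem \cite[Thm.~11.3]{GT} therefore provides a fixed point. This is an equilibrium whose path extends continuously to $[0,T]$ and has the prescribed laws at both ends.

Now choose finitely supported $m_0^n\to m_0$ and $\nu^n\to\nu$. Take the equilibrium on $(0,n)$ for which $X_0$ has law $m_0^n$ and $X_n/n$ has law $\nu^n$. The bound on $Y_{s,t}$ in the proof of Lemma \ref{lem:lines} extends to $[0,n]$ by continuity. So $|V-(X_n-X_0)/n|\le8Y_{0,n}/n\to0$ in probability. Along a subsequence the labels thus converge in law to a pair $(\xi,\eta)$ with marginals $m_0$ and $\nu$. By \eqref{lines}, the laws $m_n(t)$ are tight for each $t$. By \eqref{cost}, the densities are uniformly bounded on compact time intervals.

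Fix $0<s<t$, and a ball $S$ that contains $X_s$ and $X_t$ with probability at least $\frac12$ for all large $n$. Put $A_n=\sup_S\Gamma_n(s,\cdot)$. In the next sentences $c>0$ is independent of $n$. The formula for the joint density of $(X_s,X_t)$ gives $\sup_S\Phi_n(t,\cdot)\ge c/A_n$. By the parabolic Harnack inequality, $\Gamma_n\ge cA_n$ and $\Phi_n\ge c/A_n$ on any given compact subset of $(s,t)\times\R^d$. Since $\Gamma_n\Phi_n$ is bounded, matching upper bounds hold.

Normalize $u_n(1,0)=0$. The functions $\Phi_n$ and $\Gamma_n$ are then locally bounded above and away from zero. By interior estimates, a subsequence converges in $C^{1,2}_{\rm loc}$ to a solution of \eqref{mfg}. By tightness and \eqref{cost}, the limit is an equilibrium on $(0,\infty)$. For bounded Lipschitz $f$, \eqref{lines} gives in the limit
\[
\Big|\int f\,m(t)\,dx-\E f(\xi+t\eta)\Big|\le C\operatorname{Lip}(f)\,(t^\alpha+\sigma\sqrt t).
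\]
Letting $t\to0$ identifies the initial law. Replacing $f$ by $f(\cdot/t)$ and letting $t\to\infty$ identifies the velocity law.
\end{proof}

\paragraph*{Conserved charges}

\begin{proof}[Proof of Theorem \ref{thm3}]
\emph{Step 1: the drift.} Suppose that $u(s,\cdot)$ is $L$-Lipschitz. Completing the square in \eqref{rep} and using \eqref{cost}, we get for real $k$
\[
\E\big[e^{k(X_{s+\ell}-x)/\sigma^2}\mid X_s=x\big]\le e^{(k^2\ell/2+C\ell^\kappa)/\sigma^2}\,\frac{\Phi(s,x+k\ell)}{\Phi(s,x)}\le e^{(k^2\ell/2+L|k|\ell+C\ell^\kappa)/\sigma^2}.
\]
Markov's inequality with $k=\pm\epsilon$ shows that $\Prob(|X_{s+\ell}-X_s|>(L+\epsilon)\ell)\to0$ as $\ell\to\infty$. Hence $\nu$ is supported in $[-L,L]$.

Conversely, assume from now on that $V$ is bounded. Combine Lemma \ref{lem:drift} with the conditional form of \eqref{lines}, taking the time origin at $t$. If $m\le P$ on $[t,t+\ell]\times\R$, then almost surely
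\begin{equation}\label{bV}
\big|b(t,X_t)-\E[V\mid X_t]\big|\le C(\ell^{\alpha-1}+\sigma\ell^{-1/2})+2\sigma^{-1}P\sqrt\ell\,e^{P\ell/\sigma^2}.
\end{equation}
By \eqref{cost}, $m$ is bounded on $[t_0,\infty)\times\R$ for every $t_0>0$. By \eqref{bV} with $\ell=1$, so is $b$. This proves the stated equivalence. Constants may now depend on the equilibrium and on $t_0$.

The system \eqref{mfg} reads
\begin{equation}\label{BK}
m_t+(mb)_x-\tfrac{\sigma^2}2m_{xx}=0,\qquad b_t+\big(\tfrac12b^2-m\big)_x+\tfrac{\sigma^2}2b_{xx}=0 .
\end{equation}
Interior estimates for the forward and backward heat equations, applied repeatedly, show that all derivatives of $m$ and $b$ are bounded for $t\ge t_0$. The first equation is linear in $m$. So $|\partial_x^jm(t,x)|$ is at most $C_j$ times the integral of $m$ over a cylinder of fixed size around $(t,x)$. This has two consequences. Every $\rho_n(t,\cdot)$ is bounded and integrable. Also $\sup_xm(t,x)\to0$ as $t\to\infty$, by the $L^r$ bound in \eqref{univ}.

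Let $t\to\infty$ and then $\ell\to\infty$ in \eqref{bV}. By the Markov property, $\E[V\mid X_t]$ is the conditional expectation of $V$ given the whole past, and it converges to $V$. Therefore
\begin{equation}\label{btoV}
b(t,X_t)\to V\quad\text{in probability.}
\end{equation}

\emph{Step 2: the generating function.} We use the Riccati equation of the Lax pair of \cite{BGUlax}, in the form
\begin{equation}\label{riccati}
\sigma^2\rho_x+(k-b+\rho)\rho=m .
\end{equation}
Let $\bar b=\sup_{t\ge t_0}|b|$ and take $k>\bar b+\sup_{t\ge t_0}\sqrt m$. The right side of
\begin{equation}\label{duhamel}
\rho(t,y)=\sigma^{-2}\int_{-\infty}^ym(t,x)\exp\Big[-\sigma^{-2}\int_x^y(k-b+\rho)(t,z)\,dz\Big]dx
\end{equation}
is a contraction on nonnegative bounded continuous functions, with constant at most $\sup m/(k-\bar b)^2$. Its fixed point solves \eqref{riccati} and satisfies
\[
\sup_x\rho\le\frac{\sup_xm}{k-\bar b},\qquad\int\rho\,dx\le\frac1{k-\bar b}.
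\]
The fixed point depends smoothly on translates of $(m,b)$ in $t$ and $x$, so $\rho$ is smooth with bounded derivatives.

Let $\mathcal L=\sigma^2\partial_x+k-b+2\rho$. From \eqref{riccati},
\[
\mathcal L\rho=m+\rho^2,\quad\mathcal L\rho_t=m_t+\rho b_t,\quad\mathcal L\rho_x=m_x+\rho b_x,\quad
\mathcal L\rho_{xx}=m_{xx}+\rho b_{xx}+2\rho_x(b_x-\rho_x).
\]
For $\mathcal R=\rho_t+(b\rho-\frac12\rho^2)_x-\frac{\sigma^2}2\rho_{xx}$, these relations and \eqref{BK} give
\[
\mathcal L\mathcal R=\big[m_t+(mb)_x-\tfrac{\sigma^2}2m_{xx}\big]+\rho\big[b_t+bb_x-m_x+\tfrac{\sigma^2}2b_{xx}\big]=0 .
\]
Nonzero solutions of $\mathcal Lf=0$ are unbounded as $x\to-\infty$, so $\mathcal R=0$. Integrating against cutoffs, we find that $A(k)=\int\rho\,dx$ does not depend on $t\ge t_0$.

\emph{Step 3: its value.} Integrate \eqref{duhamel} in $y$. If $(k-b+\rho)(t,z)$ were replaced by $k-b(t,x)$, the result would be $\int m/(k-b)\,dx$. Both quantities are at least $k-\bar b$. Hence
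\[
\Big|A(k)-\int\frac{m}{k-b}\,dx\Big|\le C_k\sup_xm(t,x)+C_k\int_0^\infty e^{-(k-\bar b)h/\sigma^2}\!\int m\,|b(t,x+h)-b(t,x)|\,dx\,dh .
\]
Average over $t\in[s,2s]$ and let $s\to\infty$. The right side tends to zero, by Step 1 and the second bound in \eqref{univ}. With \eqref{btoV} we obtain
\begin{equation}\label{cauchy}
A(k)=\int\frac{\nu(dv)}{k-v}.
\end{equation}

Finally fix $t\ge t_0$ and $n$, and let $\tilde\rho=\sum_{j\le n}\rho_jk^{-j-1}$. By \eqref{charges}, $\tilde\rho$ satisfies \eqref{riccati} up to an error that is $O(k^{-n-1})$ in $L^1$ as $k\to\infty$. The bounded function $f=\rho-\tilde\rho$ thus solves $\sigma^2f_x+(k-b+\rho+\tilde\rho)f=O(k^{-n-1})$. The coefficient exceeds $k/2$ for large $k$, so $\int|f|\,dx=O(k^{-n-2})$. Therefore
\[
A(k)=\sum_{j\le n}Q_jk^{-j-1}+O(k^{-n-2}).
\]
Comparison with \eqref{cauchy} gives $Q_n=\int v^n\,d\nu$, and $t_0>0$ was arbitrary.

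In particular $Q_2-Q_1^2$ is the variance of $\nu$. If it vanishes, Theorem \ref{thm2}(b) gives a single parabola of mass one. Otherwise $\sum a_j^{5/3}<1$, so $\lim\|\widehat m_t\|<\|B_1\|$, and no translate of $\widehat m_t$ converges to $B_1$ in $L^2$.
\end{proof}

In summary, for $0<d\theta<2$ and positive noise, the role of the ergodic state in the unconfined game \eqref{mfg} is played by the set of sums of well separated scaling solutions. The boundary conditions select the masses and positions of the clusters, and the scales at which they merge or split. They do not affect the shape of a cluster, nor the bound on the number of exceptional scales. For the integrable game with infinite horizon and Lipschitz value function, the final masses and velocities are determined by the constants of motion.

Several questions remain open. The constant $N$ comes from a compactness argument and is not explicit. We have not treated the noiseless system, the range $d\theta\ge2$, or uniform convergence. We also do not know whether $m_0$ and $\nu$ determine the equilibrium of Theorem \ref{thm2}(c) uniquely.

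\begin{thebibliography}{99}

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Jpn. J. Math. \textbf{2}, 229 (2007).

\bibitem{CLLP} P. Cardaliaguet, J.-M. Lasry, P.-L. Lions, and A. Porretta, Netw. Heterog. Media \textbf{7}, 279 (2012); SIAM J. Control Optim. \textbf{51}, 3558 (2013).

\bibitem{BGU} T. Bonnemain, T. Gobron, and D. Ullmo, \emph{Universal behavior in non stationary Mean Field Games}, arXiv:1907.05374.

\bibitem{BGUlax} T. Bonnemain, T. Gobron, and D. Ullmo, \emph{Lax connection and conserved quantities of quadratic Mean Field Games}, arXiv:2008.07766.

\bibitem{CMP} P. Cardaliaguet, S. Munoz, and A. Porretta, \emph{Free boundary regularity and support propagation in mean field games and optimal transport}, arXiv:2308.00314.

\bibitem{Munoz} S. Munoz, \emph{Self-similar intermediate asymptotics for first-order mean field games}, arXiv:2404.02623.

\bibitem{MS} C. Marchal and D. G. Saari, J. Differential Equations \textbf{20}, 150 (1976).

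\bibitem{MV} E. Maderna and A. Venturelli, Ann. of Math. \textbf{192}, 499 (2020); arXiv:1908.09252.

\bibitem{PS} A. Prosinski and F. Santambrogio, Stochastics \textbf{89}, 923 (2017).

\bibitem{GM} P. J. Graber and A. R. M\'esz\'aros, Ann. Inst. H. Poincar\'e C \textbf{35}, 1557 (2018).

\bibitem{CS} P. Cardaliaguet and L. Silvestre, Comm. Partial Differential Equations \textbf{37}, 1668 (2012).

\bibitem{Leonard} C. L\'eonard, J. Funct. Anal. \textbf{262}, 1879 (2012).

\bibitem{Lions} P.-L. Lions, Ann. Inst. H. Poincar\'e C \textbf{1}, 109 (1984).

\bibitem{CN} J. Cheeger and A. Naber, Invent. Math. \textbf{191}, 321 (2013).

\bibitem{USG} D. Ullmo, I. Swiecicki, and T. Gobron, Phys. Rep. \textbf{799}, 1 (2019).

\bibitem{Aronson} D. G. Aronson, Ann. Scuola Norm. Sup. Pisa (3) \textbf{22}, 607 (1968).

\bibitem{Sinkhorn} R. Sinkhorn, Amer. Math. Monthly \textbf{74}, 402 (1967).

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order} (Springer, Berlin, 2001).

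\end{thebibliography}

\end{document}
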